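\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Identifiability for\\ Latent Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hasan, Pereira, Farsiu and Tarokh that a discretized latent stochastic differential equation (SDE) with isotropic diffusion is determined, up to an isometry, by the law of two consecutive observations.
The Gaussian increments of two models that fit the same data turn out to be orthonormal bases of one space of functions, the span of the centered log-likelihood ratios. They therefore differ by an orthogonal matrix.
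The proof takes no derivatives, uses no Jacobians and solves no linear systems.
It applies to all injective Borel decoders and all Borel drifts, and in latent dimension $d$ it excludes at most $d$ sampling intervals.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{atent} variable models describe a high-dimensional time series through a few hidden coordinates.
Those coordinates can be interpreted only to the extent that the data determine them, and with a nonlinear decoder this is not automatic.

Hasan, Pereira, Farsiu and Tarokh \cite{hasan} study observations
\begin{equation}\label{eq:obs}
X_t=f(Z_t)+\epsilon_t ,
\end{equation}
in which $f$ is an unknown injective decoder, $\epsilon_t$ is noise, and $Z_t$ follows the Euler--Maruyama scheme of an SDE with unknown drift and isotropic diffusion.
Their main result \cite[Theorem 5]{hasan} says that, for all but finitely many sampling intervals, the law of two consecutive observations determines the decoder, the drift and the prior up to an isometry of the latent space.

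We reprove this result by comparing two models through their normalized increments $\xi$ and $\xi^*$, viewed as functions of the noiseless observation. Two remarks do the work.
\begin{enumerate}[(i)]
\item A centered log-likelihood ratio between two transition laws is a linear function of $\xi$, and also a linear function of $\xi^*$. With enough such ratios, this gives $\xi^*=Q\xi$ for some matrix $Q$.
\item Both $\xi$ and $\xi^*$ have identity covariance, so $Q$ is orthogonal.
\end{enumerate}

We begin with earlier work. Next we recall the discretized SDE, set up the problem and state the theorem. We close with some consequences and a comparison with the existing argument. Complete proofs are in the two short appendices.

\section{Related Work}

The proof in \cite[Appendix C]{hasan} adapts the method of Khemakhem, Kingma, Monti and Hyv\"arinen \cite{khemakhem}.
It removes the noise by a Fourier transform and writes both densities on the image of the decoder with Jacobian volume factors. It then subtracts log-densities at $d+1$ chosen points, inverts the resulting linear system, and differentiates to show that the affine map so obtained is invertible and orthogonal.
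We keep the Fourier step. The ideas of comparing log-densities and of recognizing the exceptional intervals through eigenvalues also come from these two papers.

Several later results concern neighboring models.
In \cite{laiz}, contrastive learning is shown to recover bijective latent dynamics with Gaussian noise.
Affine identifiability is proved for Gaussian state-space models in \cite{tolle} and for switching systems in \cite{balsells}. Both assume a $C^1$ decoder with a $C^1$ inverse, and a transition mean whose Jacobian is nonsingular at some point.
In \cite{wang}, It\^o's formula and quadratic variation are used, with $C^2$ diffeomorphisms as decoders and the laws of entire paths as data.

The closest work in technique is that of Xi and Bloem-Reddy \cite{xi}, who showed that smoothness can be removed from the method of \cite{khemakhem}.
For injective Borel decoders with a common image, they pass to an automorphism of the latent space and replace its Jacobian by a Radon--Nikodym factor that cancels in density ratios. This gives an affine relation between the sufficient statistics of exponential family priors \cite[Proposition 4.3]{xi}.
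Using density ratios in place of smoothness is thus not new here.

The underlying principles are classical.
Remark (i) is a Gaussian instance of the uniqueness of the minimal representation of an exponential family \cite{bn}; see also \cite{ghosh} on transformations that preserve normality.
Remark (ii) is the whitening argument of independent component analysis \cite{comon}.
Our contribution is to arrange them into a direct proof of the whole theorem. None of the results in this section is invoked in that proof.

\section{Stochastic Differential Equations}

Consider the SDE $\dd Z_t=\mu(Z_t)\,\dd t+\dd W_t$ in $\R^d$, and write $Z_0,Z_1$ for two states separated by a time $\dt>0$. The Euler--Maruyama scheme models them by
\begin{equation}\label{eq:EM}
Z_1=Z_0+\dt\,\mu(Z_0)+\sqrt{\dt}\,W,
\end{equation}
where $W$ is a standard Gaussian vector independent of $Z_0$.

Let $\cN_a$ be the Gaussian law with mean $a$ and covariance $\dt\,I_d$. Dividing two Gaussian densities gives, for $a,u\in\R^d$,
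\begin{equation}\label{eq:LR}
\frac{\dd\cN_{a+\sqrt{\dt}\,u}}{\dd\cN_a}(z)
=\exp\left(\Big\langle u,\frac{z-a}{\sqrt{\dt}}\Big\rangle-\frac{\|u\|^2}{2}\right).
\end{equation}

\section{Problem Definition}\label{sec:problem}

A \emph{model} $\phi=(f,\mu,\gamma)$ consists of an injective Borel map $f:\R^d\to\R^n$, a Borel drift $\mu:\R^d\to\R^d$, and a prior probability density $p_\gamma$ on $\R^d$.
As in \cite{hasan}, injectivity of the decoder is part of the definition.
The model draws $Z_0$ from $p_\gamma$ and $Z_1$ from \eqref{eq:EM}, and sets
\begin{equation*}
Y_i=f(Z_i),\qquad X_i=Y_i+\epsilon_i,\qquad i=0,1.
\end{equation*}
The noise terms are independent of each other and of $(Z_0,Z_1)$. They have one fixed law, shared by all models, with characteristic function $\varphi_\epsilon$.
A star marks every object belonging to the true model $\phi^*=(f^*,\mu^*,\gamma^*)$.

\begin{problem}\label{prob}
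Describe all models $\phi$ for which
\begin{equation}\label{eq:same}
(X_0,X_1)\eqd(X_0^*,X_1^*).
\end{equation}
\end{problem}

We use three standard facts of measure theory.
\begin{itemize}
\item A characteristic function is continuous and determines its law \cite{kallenberg}.
\item The joint law of two random vectors $(U,V)$ determines the conditional law of $V$ given $U=y$, for almost every $y$ under the law of $U$ \cite{kallenberg}.
\item Each decoder has a Borel left inverse $g:\R^n\to\R^d$, that is, $g(f(z))=z$ for all $z$.
\end{itemize}
For the last fact, take $g=f^{-1}$ on the image of $f$ and $g=0$ elsewhere.
If $f$ is continuous, then $g$ is Borel because $f$ maps closed sets to countable unions of compact sets; this covers the setting of \cite{hasan}.
In general, one uses that injective Borel maps between Euclidean spaces send Borel sets to Borel sets \cite[Section 15.A]{kechris}.

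\section{Identifiability}

Some sampling intervals must be set aside, namely those for which one step forgets the initial state along some direction. Let $S$ be the set of $s>0$ such that
\begin{equation*}
Z_0^*+s\,\mu^*(Z_0^*)
\end{equation*}
lies almost surely in some affine hyperplane. This set depends only on the true drift and the true prior.

\begin{lemma}\label{lem:S}
The set $S$ has at most $d$ elements.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

For every other sampling interval, Problem~\ref{prob} has the following answer.

\begin{theorem}[cf.\ {\cite[Theorem 5]{hasan}}]\label{thm:main}
Assume that the zero set of $\varphi_\epsilon$ in $\R^n$ has Lebesgue measure zero, and let $\dt\notin S$.
For each model $\phi$ satisfying \eqref{eq:same}, there are an orthogonal matrix $Q$ and a vector $b$ with
\begin{align}
f(z)&=f^*(Qz+b),\label{eq:f}\\
\mu(z)&=Q^\top\mu^*(Qz+b),\label{eq:mu}\\
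p_\gamma(z)&=p_{\gamma^*}(Qz+b).\label{eq:p}
\end{align}
Here \eqref{eq:f} and \eqref{eq:p} hold for almost every $z\in\R^d$, and \eqref{eq:mu} holds for almost every $z$ with $p_\gamma(z)>0$.
Moreover, each of \eqref{eq:f} and \eqref{eq:p} holds at every point where its two sides are continuous. So does \eqref{eq:mu} if the true prior has full support.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The statement in \cite{hasan} also asks that $f^*$ be differentiable and that $\mu^*$ be differentiable almost everywhere. We need neither assumption.

The three identities are written there for all $z$, in a setting where both decoders have Jacobians and both priors have logarithms.
In that setting, Theorem~\ref{thm:main} gives \eqref{eq:f} for all $z$. It gives \eqref{eq:mu} and \eqref{eq:p} almost everywhere, and for all $z$ when the drifts and priors are continuous.
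Qualifications of this kind are implicit in any version of the theorem, because the observed law is unchanged if $\mu$ or $p_\gamma$ is altered at a single point, or if $\mu$ is altered on $\{p_\gamma=0\}$.

\section{Practical considerations}

The remarks in this section are not needed for Theorem~\ref{thm:main}.

\subsection{Exceptional sampling intervals}

If $s\in S$, then for some unit vector $v$ the function $\ip{v}{z+s\mu^*(z)}$ is constant on a set of positive Lebesgue measure.
By Fubini's theorem, that set contains two distinct points on a line parallel to $v$.
If $\mu^*$ is $L$-Lipschitz, comparing these points gives $sL\ge1$.
Hence the theorem applies whenever $L\dt<1$.

Exceptions do occur. Take $d=n=2$, identify $\R^2$ with $\mathbb C$, and let $\dt=1$ and $\mu(z)=\mu^*(z)=-z$, with standard Gaussian priors.
Then $Z_0$ and $Z_1$ are independent standard Gaussians. The decoders $f^*(z)=z$ and $f(z)=e^{i|z|^2}z$ therefore give the same observed law, although \eqref{eq:f} fails for all $Q$ and $b$.
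Such rotations are a familiar obstruction in nonlinear independent component analysis \cite{hp}.

\subsection{Variable sampling and time dependence}

Suppose that several transitions share one decoder, while the interval, drift and prior may vary among them.
A single nonexceptional transition yields \eqref{eq:f}.
The derivation of \eqref{eq:mu} and \eqref{eq:p} in Appendix~\ref{app:main} uses only \eqref{eq:f} and Step (I).
It therefore applies to all the other transitions, exceptional or not, with the same $Q$ and $b$.

\subsection{The latent dimension}

Suppose that $\phi$ has latent dimension $d'$, possibly different from $d$.
The proof of \eqref{eq:f} is unchanged and produces a $d\times d'$ matrix with $QQ^\top=I_d$, so $d'\ge d$.
If $Qv=0$, then \eqref{eq:f} gives $f(z+v)=f(z)$ for almost every $z$, and injectivity forces $v=0$.
Thus $d'=d$.
Compare \cite[Theorem 8]{hasan} for linear decoders and \cite{balsells} for diffeomorphic emissions.

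\section{Discussion}

Three choices shorten the argument.
First, the reference measure is one of the transition laws themselves. There is then no volume factor to construct and cancel, whether smooth as in \cite{hasan,khemakhem} or measurable as in \cite{xi}. Nor must the two decoders be known in advance to have the same image.
Second, we center at the mean of that law, which removes all normalizing constants and makes both increments standard Gaussian. One covariance identity then replaces the three differentiations by which \cite{hasan} obtains invertibility and orthogonality.
Third, the drift and the prior are read from an equality of latent laws at the end, so they need not be tracked through the computation.

The argument relies on exactly Gaussian transitions. Like the original theorem, it concerns the scheme \eqref{eq:EM}, and makes no claim about the exact transition kernel of a nonlinear SDE.

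\appendices
\numberwithin{equation}{section}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Lemma \ref{lem:S}}\label{app:lemma}

Write $Z=Z_0^*$. For each $s\in S$, let $v_s\neq0$ be normal to a hyperplane as in the definition of $S$. Then
\begin{equation*}
\ip{v_s}{\mu^*(Z)}=\ip{-v_s/s}{Z}+\text{const}\quad\text{a.s.}
\end{equation*}
Let $V$ be the span of the $v_s$. Taking linear combinations, each $v\in V$ has a vector $Tv\in V$ with $\ip{v}{\mu^*(Z)}=\ip{Tv}{Z}+\text{const}$ a.s.
Since $Z$ has a density, no nonzero linear function of $Z$ is a.s.\ constant. So $Tv$ is unique, and $T:V\to V$ is linear.
Each number $-1/s$ with $s\in S$ is an eigenvalue of $T$, whence $|S|\le\dim V\le d$.
\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The argument has three parts:
\begin{enumerate}[(I)]
\item We remove the noise and match the transition laws, obtaining \eqref{eq:cond}.
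\item We compute a likelihood ratio in both models, obtaining the orthogonal relation \eqref{eq:Q}.
\item We read off the decoder, the drift and the prior.
\end{enumerate}
Throughout, $g$ and $g^*$ are the left inverses from Section~\ref{sec:problem}, and $f_\#\nu$ is the image of a measure $\nu$ under $f$.

\subsubsection*{Step (I)}
In either model, the characteristic function of the observed pair at $(\omega_0,\omega_1)$ is that of the noiseless pair times $\varphi_\epsilon(\omega_0)\varphi_\epsilon(\omega_1)$.
This factor is nonzero almost everywhere and characteristic functions are continuous, so \eqref{eq:same} implies
\begin{equation}\label{eq:Y}
(Y_0,Y_1)\eqd(Y_0^*,Y_1^*).
\end{equation}
Put $a(y)=g(y)+\dt\,\mu(g(y))$, and define $a^*$ likewise.
Since $Z_0=g(Y_0)$, the law of $Y_1$ given $Y_0=y$ is $f_\#\cN_{a(y)}$.
By \eqref{eq:Y}, there is a Borel set $E$ with $\Pr(Y_0^*\in E)=1$ such that
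\begin{equation}\label{eq:cond}
P_y:=f_\#\cN_{a(y)}=f^*_\#\cN_{a^*(y)}\qquad\text{for all }y\in E.
\end{equation}

\subsubsection*{Step (II)}
Fix any $y_0\in E$ and let $P=P_{y_0}$. For $x\in\R^n$ and $y\in E$, set
\begin{equation*}
\xi(x)=\frac{g(x)-a(y_0)}{\sqrt{\dt}},\qquad
u_y=\frac{a(y)-a(y_0)}{\sqrt{\dt}},
\end{equation*}
and define $\xi^*$ and $u_y^*$ likewise.
Because $\xi(f(z))=(z-a(y_0))/\sqrt{\dt}$, the vector $\xi$ is standard Gaussian under $P$, and pushing \eqref{eq:LR} forward by $f$ gives
\begin{equation*}
\log\frac{\dd P_y}{\dd P}=\ip{u_y}{\xi}-\frac{\|u_y\|^2}{2}\qquad P\text{-a.s.}
\end{equation*}
By \eqref{eq:cond}, both statements also hold for $\xi^*$ and $u_y^*$, with the same measures $P$ and $P_y$.
Subtracting the $P$-mean from the two expressions for the logarithm, we get for each $y\in E$
\begin{equation}\label{eq:key}
\ip{u_y^*}{\xi^*}=\ip{u_y}{\xi}\qquad P\text{-a.s.}
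\end{equation}

The vectors $u_y^*$, $y\in E$, span $\R^d$. Otherwise $a^*(Y_0^*)=Z_0^*+\dt\,\mu^*(Z_0^*)$ would lie a.s.\ in an affine hyperplane, contrary to $\dt\notin S$.
Finite linear combinations of \eqref{eq:key} therefore express every coordinate of $\xi^*$ as a linear function of $\xi$. That is, for some matrix $Q$,
\begin{equation}\label{eq:Q}
\xi^*=Q\xi\qquad P\text{-a.s.}
\end{equation}
Taking covariances under $P$ gives $I_d=QQ^\top$, so $Q$ is orthogonal.

\subsubsection*{Step (III)}
With $b=a^*(y_0)-Qa(y_0)$, equation \eqref{eq:Q} reads $g^*=Qg+b$, $P$-a.s.
By \eqref{eq:cond}, $P$ is carried by the image of $f^*$, so for $P$-almost every $x$,
\begin{equation*}
x=f^*(g^*(x))=f^*(Qg(x)+b).
\end{equation*}
Also $P=f_\#\cN_{a(y_0)}$, and $\cN_{a(y_0)}$ has a positive density. Substituting $x=f(z)$ thus proves \eqref{eq:f} for almost every $z$.

Since $Z_0$ and $Z_1$ have densities, \eqref{eq:f} gives $g^*(Y_i)=QZ_i+b$ a.s. Applying $g^*$ to each entry of \eqref{eq:Y}, we obtain
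\begin{equation*}
(Z_0,Z_1)\eqd\big(Q^\top(Z_0^*-b),\;Q^\top(Z_1^*-b)\big).
\end{equation*}
The pair on the right follows \eqref{eq:EM} with prior $p_{\gamma^*}(Qz+b)$ and drift $Q^\top\mu^*(Qz+b)$.
Equating the densities of the first entries proves \eqref{eq:p} almost everywhere. Equating the means of the conditional laws of the second entries proves \eqref{eq:mu} almost everywhere on $\{p_\gamma>0\}$.

Finally, \eqref{eq:f} and \eqref{eq:p} hold on dense sets. So does \eqref{eq:mu} when the true prior has full support, since by \eqref{eq:p} the prior $p_\gamma$ then has full support too.
An identity valid on a dense set holds wherever both of its sides are continuous.
\qed

\end{document}
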